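\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TO}[2]{\mathsf{T}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpro}[2]{\langle #1,#2\rangle}

\title{A Short Privacy Proof for DP-SGD-JL via Direct Simulation}
\author{Claude}
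\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DP-SGD-JL algorithm of Bu, Gopi, Kulkarni, Lee, Shen and Tantipongpipat~\cite{BGKLST21} clips each per-sample gradient using a norm estimated from a few random projections. Its sensitivity is therefore random and unbounded. Existing proofs of its $f$-DP guarantee bound a single iteration, carry that bound through subsampling, and then invoke an adaptive composition theorem.

In this paper, we prove the same guarantee by writing down one simulator, which produces the entire training run from independent pairs of real numbers. Checking the simulator takes one paragraph and uses one Gaussian identity twice. The only property of privacy that we need is post-processing. We also show that the Poisson sampling used in the original proof is needed: with the fixed-size batches of the original pseudocode, the guarantee can fail.
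\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks are often trained on personal data, and a trained network can leak the records it has seen. Differential privacy~\cite{DMNS06} limits how much any one record can influence what is released.

\begin{definition}[$(\eps,\delta)$-DP]
A randomized algorithm $\cA$ is $(\eps,\delta)$-DP when $\Pr[\cA(D)\in E]\le e^{\eps}\Pr[\cA(D')\in E]+\delta$ holds for all events $E$ and all neighboring databases $D,D'$.
\end{definition}

The standard private optimizer, DP-SGD~\cite{Abadi16}, clips every per-sample gradient and adds Gaussian noise to the sum. Exact per-sample norms are costly, so Bu et al.~\cite{BGKLST21} replaced them with Johnson--Lindenstrauss (JL) estimates. When a norm is underestimated, the clipped gradient can be longer than the clipping threshold, and the usual analysis no longer applies. The main theorem of~\cite{BGKLST21} accounts for this in the $f$-DP framework of~\cite{DRS22}, which tracks all $(\eps,\delta)$ guarantees at once. We know of two approaches to proving it:

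\begin{itemize}
\item \textbf{Comparing tradeoff curves:} The original proof handles one iteration by a chain of reductions. It reveals the projections, passes to a sufficient statistic, rotates, discards $d-1$ coordinates, and applies a coupling lemma \cite[Lemmas 4.2 and 4.3]{BGKLST21}. The step to $T$ subsampled iterations is sketched by reference to~\cite{BDLS20}, and rests on the adaptive composition theorem of~\cite{DRS22}. Ullah et al.~\cite{UAGZR26} extend this approach to stochastic trace estimators.

\item \textbf{Dominating pairs:} The shortest treatment we know, and the closest to ours, is in recent work of Zhang~\cite{Zhang26} on matrix sketches. Lemma 2.1 there obtains one unsampled iteration from a scalar Gaussian experiment by a single randomized map, and deduces bounds on hockey-stick divergences. These bounds are carried through subsampling by an identity for each direction, and through the iterations by the composition theorem of~\cite{ZDW22}; see \cite[Section 4.2]{Zhang26}. Recovering the theorem of~\cite{BGKLST21} then takes the duality between divergences and tradeoff curves.
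\end{itemize}

\begin{table}[!htb]
\centering
\caption{How each proof handles the three parts of the analysis}
\label{tab:summary}
\begin{tabular}{|c|c|c|c|}
\hline Proof & One iteration & Subsampling & Adaptivity\\
\hline Bu et al.~\cite{BGKLST21} & chain of reductions & argument of~\cite{BDLS20} & theorem of~\cite{DRS22}\\
\hline Zhang~\cite{Zhang26} & one map, then divergences & divergence identities & theorem of~\cite{ZDW22}\\
\hline This paper & one map & average the map's input & repeat the map\\
\hline
\end{tabular}
\end{table}

As Table~\ref{tab:summary} shows, both approaches reduce an iteration to an inequality, and then need general theorems to propagate that inequality. We show that this detour can be skipped.

\subsection{Our Contributions and Techniques}

Our idea is to keep the randomized map and compare nothing until training is over. In each iteration, a simulator receives two numbers $z$ and $y$. It plants $z$ in the projections and $y$ in the noise, both along the current gradient of the record in question. It is never told whether that record is in the batch, yet it produces the correct distribution in both cases. Subsampling then only changes the distribution of the simulator's input, and adaptivity is handled by its \texttt{for} loop.

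The ingredients are not new. Proving composition by simulation is due to Kairouz, Oh and Viswanath~\cite{KOV15}; see also~\cite{MV16}. The Gaussian identity we use appears in the simulator of Smith and Thakurta~\cite{ST22}, and its scalar case is in \cite[Lemma 4.2]{BGKLST21}. One iteration of our simulator is an explicit form of the map in \cite[Lemma 2.1]{Zhang26}, with a formula in place of the conditional sampling used there. Our contributions are the following:

\begin{itemize}
\item We give a complete proof of the main theorem of~\cite{BGKLST21}, with the same privacy curve for all parameters (Theorem~\ref{thm:main}). It needs no adaptive composition theorem, amplification theorem, likelihood ratio, divergence or duality argument.
\item We settle which sampling scheme the theorem covers. It holds for Poisson sampling, and it is false in general for fixed-size batches (Proposition~\ref{prop:fixed}).
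\end{itemize}

\section{DP-SGD-JL Algorithm}
\label{sec:algorithm}

For vectors $V=(v_1,\dots,v_r)$ in $\R^d$ and a threshold $C>0$, define the estimated norm and the clipped version of $a\in\R^d$ by
$$M_V(a)=\sqrt{\frac1r\sum_{j=1}^r\inpro{a}{v_j}^2},\qquad \clip_{V,C}(a)=\min\left\{1,\frac{C}{M_V(a)}\right\}\cdot a,$$
where $C/0=\infty$. If $a=\norm{a}u$ for a unit vector $u$ with $M_V(u)>0$, then $M_V(a)=\norm{a}M_V(u)$, and so
\begin{equation}
\label{eqn:clip}
\norm{\clip_{V,C}(a)}\le C/M_V(u).
\end{equation}
Algorithm~\ref{alg:JL} states DP-SGD-JL in this notation. We omit the use of Jacobian-vector products, which affects only the cost of computing it. The gradients may be arbitrary measurable functions of $\theta$.

\begin{algorithm}[!ht]
\caption{DP-SGD-JL, from~\cite{BGKLST21}}
\label{alg:JL}
\begin{algorithmic}
\State {\bfseries Input:} Database $D$, loss $\cL(\theta;x)$, starting point $\theta_0\in\R^d$.
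\State {\bfseries Parameters:} $T$ iterations, $r$ projections, sampling rate $p$, nominal batch size $B$, noise scale $\sigma>0$, thresholds $C_t>0$, step sizes $\eta_t$.
\For{$t=1$ to $T$}
\State Form $S_t$ by keeping each record of $D$ independently with probability $p$
\State Draw $V_t=(v_1,\dots,v_r)$ with independent $v_j\sim\cN(0,I_d)$
\State $\tg_t\gets\frac1B\Big(\sum_{x\in S_t}\clip_{V_t,C_t}(\nabla_\theta\cL(\theta_{t-1};x))+\sigma C_t\cdot\cN(0,I_d)\Big)$
\State $\theta_t\gets\theta_{t-1}-\eta_t\tg_t$
\EndFor
\State {\bfseries Output:} $\theta_0,\dots,\theta_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Conventions:} Two databases are neighbors if one is the other with a record added. Batches are Poisson samples, as shown. The parameters are public and are the same on both databases; for nominal database size $N$ one takes $p=B/N$. These are the conventions of the proof in~\cite{BGKLST21}, which adds one record and subsamples with probability $p$ as in~\cite{BDLS20}. The pseudocode there displays batches of exactly $B$ records, and we return to that variant in Section~\ref{sec:sampling}.

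\section{Privacy Analysis}

\subsection{$f$-DP preliminaries}

We first recall from~\cite{DRS22} the notation needed to state the theorem.

\begin{definition}[Tradeoff function]
A \emph{test} is a measurable function $\phi$ with values in $[0,1]$. For distributions $P,Q$ on a common space and $\alpha\in[0,1]$, let
$$\TO{P}{Q}(\alpha)=\inf\{1-\E_Q[\phi]:\ \phi\text{ is a test with }\E_P[\phi]\le\alpha\}.$$
\end{definition}

\begin{definition}[$f$-DP]
An algorithm $\cA$ is $f$-DP when $\TO{\cA(D)}{\cA(D')}\ge f$ pointwise, for every ordered pair of neighbors $D,D'$.
\end{definition}

For $F=\TO{P}{Q}$, the inverse and the tensor power of $F$ are
$$F^{-1}=\TO{Q}{P},\qquad F^{\otimes T}=\TO{P^T}{Q^T},$$
where $P^T$ is the law of $T$ independent samples from $P$. The notation presupposes that any pair representing $F$ may be used~\cite{DRS22}; our proof works with one explicit pair throughout. We write $\Id(\alpha)=1-\alpha$, and $F^{**}$ for the lower convex envelope of a function $F$. In particular $F^{**}\le F$.

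\begin{proposition}[Post-processing]
\label{prop:post}
Every randomized map $K$ satisfies $\TO{K(P)}{K(Q)}\ge\TO{P}{Q}$.
\end{proposition}
\begin{proof}
A test $\phi$ on the output of $K$ has the same two expectations as the test $\omega\mapsto\E[\phi(K(\omega))]$ on its input.
\end{proof}

Let $Z_r=\sqrt{r/\chi_r^2}$. For $b\in\{0,1\}$, let $Q_b$ be the law of the pair $(z,y)$ in which $z\sim Z_r$ and, given $z$, $y\sim\cN(bz/\sigma,1)$. Let $Q_p=(1-p)Q_0+pQ_1$. The curves in the theorem of~\cite{BGKLST21} are
\begin{equation}
\label{eqn:curves}
f=\TO{Q_1}{Q_0}=\TO{Z_r,\cN(Z_r/\sigma,1)}{Z_r,\cN(0,1)},\qquad f_p=pf+(1-p)\Id.
\end{equation}
The following standard calculation~\cite{DRS22} gives a pair representing $f_p$.

\begin{proposition}
\label{prop:fp}
$f_p=\TO{Q_0}{Q_p}$.
\end{proposition}
\begin{proof}
The reflection $(z,y)\mapsto(z,z/\sigma-y)$ swaps $Q_0$ and $Q_1$, so $f=\TO{Q_0}{Q_1}$. Increasing a test cannot increase the quantity being minimized, so we may restrict to tests with $\E_{Q_0}[\phi]=\alpha$. For these, $1-\E_{Q_p}[\phi]=p(1-\E_{Q_1}[\phi])+(1-p)(1-\alpha)$. Now take the infimum.
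\end{proof}

Finally, we need a way to plant a scalar Gaussian inside a vector Gaussian. For $w\in\R^d$ with $\norm{w}\le1$ and $y\in\R$, let $G(w,y)$ denote a fresh sample from $\cN(yw,\,I_d-ww^\top)$. The condition $\norm{w}\le1$ makes this covariance positive semidefinite.

\begin{proposition}[Planting]
\label{prop:plant}
If $w$ is fixed and $y\sim\cN(m,1)$, then $G(w,y)\sim\cN(mw,I_d)$.
\end{proposition}
\begin{proof}
$G(w,y)$ is the sum of $yw\sim\cN(mw,ww^\top)$ and an independent $\cN(0,I_d-ww^\top)$ vector.
\end{proof}

\subsection{Proof of privacy for Algorithm~\ref{alg:JL}}

Fix a database $D$ and an additional record $x_0$. Algorithm~\ref{alg:sim} is our simulator.

\begin{algorithm}[!ht]
\caption{Simulator for the record $x_0$ and given batches $S_1,\dots,S_T\subseteq D$}
\label{alg:sim}
\begin{algorithmic}
\State {\bfseries Input:} Pairs $(z_1,y_1),\dots,(z_T,y_T)$ with $z_t>0$.
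\For{$t=1$ to $T$}
\State $a\gets\nabla_\theta\cL(\theta_{t-1};x_0)$ and $u\gets a/\norm{a}$ \Comment{Take $u=e_1$ if $a=0$}
\State Draw $h$ uniformly from the sphere of radius $\sqrt r/z_t$ in $\R^r$
\State $V_t\gets(G(u,h_1),\dots,G(u,h_r))$ \Comment{Plant $z_t$ in the projections}
\State $w\gets\clip_{V_t,C_t}(a)/(C_tz_t)$
\State $\tg_t\gets\frac1B\Big(\sum_{x\in S_t}\clip_{V_t,C_t}(\nabla_\theta\cL(\theta_{t-1};x))+\sigma C_t\cdot G(w,y_t)\Big)$ \Comment{Plant $y_t$ in the noise}
\State $\theta_t\gets\theta_{t-1}-\eta_t\tg_t$
\EndFor
\State {\bfseries Output:} $\theta_0,\dots,\theta_T$
\end{algorithmic}
\end{algorithm}

The simulator is well defined. Since $u$ is a unit vector, $\inpro{u}{G(u,h_j)}=h_j$. Hence $M_{V_t}(u)=1/z_t$, and (\ref{eqn:clip}) gives $\norm{w}\le1$.

\begin{lemma}
\label{lem:sim}
Fix $b\in\{0,1\}^T$ and draw the input of Algorithm~\ref{alg:sim} from $Q_{b_1}\times\dots\times Q_{b_T}$. Then its output is distributed as that of Algorithm~\ref{alg:JL} run on the batches $S_1,\dots,S_T$, with $x_0$ added to $S_t$ exactly when $b_t=1$.
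\end{lemma}
\begin{proof}
Condition on the first $t-1$ iterations. This fixes $\theta_{t-1}$, $a$ and $u$, and leaves $(z_t,y_t)\sim Q_{b_t}$. The vector $h$ has squared length $r/z_t^2\sim\chi_r^2$ and an independent uniform direction, so $h\sim\cN(0,I_r)$. By Proposition~\ref{prop:plant}, $V_t$ consists of $r$ independent $\cN(0,I_d)$ vectors. Now condition also on $z_t$ and $V_t$, which fixes $w$. Since $V_t$ was drawn without reading $y_t$, we still have $y_t\sim\cN(b_tz_t/\sigma,1)$. By Proposition~\ref{prop:plant} again,
$$\sigma C_t\cdot G(w,y_t)\ \sim\ \cN\big(b_tC_tz_tw,\ \sigma^2C_t^2I_d\big)\ =\ b_t\cdot\clip_{V_t,C_t}(a)+\sigma C_t\cdot\cN(0,I_d).$$
The right side is the contribution of $x_0$ plus the noise of Algorithm~\ref{alg:JL}, and it depends on $(z_t,V_t)$ only through $V_t$. So, given the past, $(V_t,\tg_t)$ has the same law in both algorithms. The lemma follows by induction on $t$.
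\end{proof}

\begin{theorem}[{\cite[Theorem 4.1]{BGKLST21}}]
\label{thm:main}
With $f_p$ as in (\ref{eqn:curves}), Algorithm~\ref{alg:JL} is $g$-DP for
$$g=\min\left\{f_p^{\otimes T},\,(f_p^{\otimes T})^{-1}\right\}^{**}.$$
\end{theorem}
\begin{proof}
Write $\cA$ for Algorithm~\ref{alg:JL} and let $D'=D\cup\{x_0\}$. Let $K$ be the randomized map that draws $T$ Poisson batches from $D$ and runs Algorithm~\ref{alg:sim} on its input. Lemma~\ref{lem:sim} with $b=0$ shows that $K(Q_0^T)$ is the law of $\cA(D)$. A Poisson batch from $D'$ is a Poisson batch from $D$ with $x_0$ added independently with probability $p$. So averaging Lemma~\ref{lem:sim} over independent $\mathrm{Bernoulli}(p)$ bits $b_t$ shows that $K(Q_p^T)$ is the law of $\cA(D')$. By Propositions~\ref{prop:post} and~\ref{prop:fp},
$$\TO{\cA(D)}{\cA(D')}\ge\TO{Q_0^T}{Q_p^T}=f_p^{\otimes T},\qquad \TO{\cA(D')}{\cA(D)}\ge\TO{Q_p^T}{Q_0^T}=(f_p^{\otimes T})^{-1}.$$
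Both curves are at least $g$.
\end{proof}

\begin{remark}
The simulator reproduces the joint law of all the $V_t$ and $\tg_t$, so the theorem still holds if these are published. The proof also works for any rule that computes $\theta_t$ from $\tg_1,\dots,\tg_t$, and therefore covers DP-Adam-JL.
\end{remark}

\subsection{Effect of batch sampling on privacy}
\label{sec:sampling}

The proof of Theorem~\ref{thm:main} is complete, and this subsection only concerns its scope. We used the fact that $x_0$ joins a batch without displacing another record. With fixed-size batches it does displace one, which can double the sensitivity. This effect is known for exact clipping~\cite{LRKS24}. We check that it also occurs with JL clipping, so the theorem cannot be read as a claim about such batches.

\begin{proposition}
\label{prop:fixed}
Suppose Algorithm~\ref{alg:JL} instead draws a uniformly random batch of exactly $B$ records. Let $B=T=d=1$ and $p=1/N$, where $N\ge2$. For every $r$ and $\sigma$, there is a loss for which the algorithm is not $g$-DP. This holds whether neighbors differ by adding a record or by replacing one.
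\end{proposition}
\begin{proof}
Let $\Phi$ be the standard Gaussian CDF. The total variation distance between $Q_0$ and $Q_p$ is
$$\Delta=p\cdot\E\left[2\Phi\left(\frac{Z_r}{2\sigma}\right)-1\right].$$
Both $f_p$ and $f_p^{-1}$ lie above the line $1-\Delta-\alpha$, and hence so does $g$. Under $g$-DP, the probability of an event can therefore change by at most $\Delta$ between neighbors.

Take $\cL(\theta;x)=\theta x$, $\theta_0=0$ and $C_1=\eta_1=1$. Let $D'$ have $N-1$ records equal to $-\Lambda$ and one equal to $\Lambda>0$. Obtain $D$ by deleting the last record, or by replacing it with $-\Lambda$. A record $\pm\Lambda$ has clipped gradient $\pm m$, where $m=\min\{\Lambda,1/M_{V_1}(1)\}$ and $1/M_{V_1}(1)\sim Z_r$. The event $\theta_1<0$ has probability $\E[\Phi(-m/\sigma)]$ on $D$, and probability $(1-p)\E[\Phi(-m/\sigma)]+p\E[\Phi(m/\sigma)]$ on $D'$. As $\Lambda\to\infty$, the difference satisfies
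$$p\cdot\E\left[2\Phi\left(\frac{m}{\sigma}\right)-1\right]\ \longrightarrow\ p\cdot\E\left[2\Phi\left(\frac{Z_r}{\sigma}\right)-1\right]>\Delta.\qedhere$$
\end{proof}

Computing $p$ from the smaller database multiplies $\Delta$ by $N/(N-1)$, so the violation persists for large $N$.

\end{document}
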